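# The Uniqueness Theorem for Deep Complex-Valued Neural Networks of Amplitude-Phase Type and the Redundancy of Their Parameters

Claude

*Autonomous unpublished manuscript*

This paper proves a uniqueness theorem for complex-valued neural networks of arbitrary depth and width with the activation function $\tanh(|z|)\,z/|z|$. Among irreducible networks with non-zero thresholds, the input-output map on any open set determines the architecture and all the parameters, up to rotations and permutations of the hidden neurons. No genericity of the weights is assumed. The amplitude of the output alone suffices, up to one phase factor for each output neuron. The uniqueness theorem also holds for sigmoidal gates and for a generic smooth activation function that acts on the amplitude. For 3-layered networks it holds for every non-zero bounded continuous activation function that commutes with rotations, which has no counterpart for real-valued networks.

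## 1. Introduction

Sussmann proved that an irreducible 3-layered real-valued tanh network is determined by its input-output map up to sign changes and permutations of the hidden neurons. [1] This theorem underlies the analysis of the Fisher information matrix [2] and of local minima and plateaus. [3] Fefferman extended it to deep networks with generic weights. [4] Vlačić and Bölcskei removed the genericity assumption, [5,6] and Grohs and Trödler recently determined where the parametrization of a deep tanh network has full rank. [7]

Nitta sought the same foundation for complex-valued networks, with a view to their statistical theory. [8] He used the split activation function $s(x+iy)=\tanh x+i\tanh y$, and had to exclude *nearly rotation-equivalent* hidden neurons. He suspected that the lack of holomorphy was responsible. The constraint cannot be dropped, because
$$s(z)+s(z+1+i)=s(z+1)+s(z+i).$$
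Each side is an irreducible network with no nearly rotation-equivalent pair, so the constraint must even be imposed on the two networks jointly. Redundancy of this kind was studied by Kobayashi. [9] Holomorphy does not help either, since $2\tanh 2z=\tanh(z+i\pi/4)+\tanh(z-i\pi/4)$.

The question is therefore which complex-valued neurons do obey Sussmann's theorem, and whether they obey it at every depth. Ref. 8 mentions another candidate, Hirose's function $\tanh(|z|)\,z/|z|$. [10] It changes the amplitude of a signal and keeps its phase, as do modReLU [11] and the norm gates of rotation-equivariant networks. [12] The closest earlier result is Kobayashi's uniqueness theorem for 3-layered networks with such a polar-represented activation function. [13] We know of no such theorem for two or more hidden layers. Refs. 4–7 do not apply, because they require an activation function that acts on each real coordinate separately.

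This paper obtains the following results. The first three hold for a class of activation functions that contains Hirose's function and the sigmoidal gate.

1. Uniqueness holds at every depth, under the three usual conditions of irreducibility and one more explicit condition, which is automatic when the thresholds are non-zero (Theorem 1). The extra condition cannot be omitted (Proposition 2). Thus thresholds, which cause the difficulty in the split model, remove it in this one.
2. The amplitude of the output alone, or its phase alone, determines the network (Theorem 2). The first case is that of a detector which measures only intensity.
3. Outside an explicit null set, a network is the unique smallest one that computes its function (Theorem 3). Its Fisher information matrix degenerates only along the rotations (Theorem 4).
4. Uniqueness at every depth also holds for a generic smooth activation function acting on the amplitude (Theorem 5). For 3-layered networks we give a necessary and sufficient condition on the activation function (Theorem 6).

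The proofs in refs. 4–7 follow the poles of the network function. The proof given here is algebraic. The square $|\varphi|^2=\varphi\bar\varphi$ of the amplitude of a net input has a prime factor of its own, so the amplitudes in one layer are independent square roots. By a theorem of Ax, [14] their exponentials are algebraically independent. This in turn produces the prime factors for the next layer.

Section 2 defines the networks. Section 3 proves the uniqueness theorem and states its consequences, and Section 4 concludes. The remaining proofs are in the appendix.

## 2. The Complex-Valued Neural Network of Amplitude-Phase Type

A network has an input layer $0$, non-empty hidden layers $1,\dots,L$ with $L\ge1$, and an output layer $L+1$. The outputs of layer $0$ are the coordinates of $\boldsymbol z\in\mathbb C^m$. The net input to a neuron $v$ of layer $l\geq 1$ is
$$\varphi_v=\sum_u w_{vu}a_u+b_v, \tag{1}$$
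where $u$ runs over layer $l-1$, $a_u$ is the output of $u$, and $w_{vu},b_v\in\mathbb C$. The vector formed by the weights $w_{vu}$ and the threshold $b_v$ is called the *row* of $v$. Weights may be zero.

A hidden neuron outputs $a_v=\sigma(\varphi_v)$, and an output neuron $s$ outputs $f_s=\varphi_s$. We write $f=(f_s)$ for the function computed by the network.

**Definition 1 (amplitude-phase type)** *A continuous function $\sigma:\mathbb C\to\mathbb C$ is of* amplitude-phase type *if $\sigma(e^{i\tau}z)=e^{i\tau}\sigma(z)$ for all $\tau\in\mathbb R$. It is called* admissible *if moreover*
$$\sigma(z)=z\,|z|^{\kappa-1}g(|z|)\quad(z\ne0),\qquad g(t)=R(e^t), \tag{2}$$
*where $R$ is a real rational function with at least one pole in $\mathbb C\setminus\{0\}$ and none in $(0,\infty)$, and either $\kappa=0$ and $g$ is odd, or $\kappa=1$.*

(Remark) Hirose's function has $\kappa=0$ and $g=\tanh$. The sigmoidal gate $z/(1+e^{\beta-|z|})$, $\beta\in\mathbb R$, has $\kappa=1$. Every function of amplitude-phase type vanishes at $0$.

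**Proposition 1** *For $\sigma$ of amplitude-phase type, the following transformations preserve $f$.*

1. *Rotation: multiply the row of a hidden neuron by $e^{i\tau}$ and its outgoing weights by $e^{-i\tau}$.*
2. *Permutation: renumber the neurons of a hidden layer.*

*Proof.* Immediate from eqn (1) and Definition 1. □

These transformations generate the compact group $\prod_l U(1)^{n_l}\rtimes S_{n_l}$, where $n_l$ is the width of hidden layer $l$. It takes the place of the finite group of ref. 8.

**Definition 2 (equivalence)** *Two networks are* equivalent *if rotations and permutations carry one to the other. In particular, they have the same depth and widths.*

**Definition 3 (irreducibility)** *A network is* irreducible *if it satisfies the following conditions.*

1. *Every hidden neuron has a non-zero outgoing weight.*
2. *No two rows of a hidden layer differ by a factor of modulus one.*
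3. *Every hidden neuron has a non-zero incoming weight.*

These are the conditions of refs. 1 and 8. If one fails, some hidden neuron can be deleted, merged with another, or absorbed into the thresholds of the next layer.

**Definition 4 (regularity)** *A neuron of a layer $l\ge2$ is* concentric *if its threshold is zero and the neurons from which it receives non-zero weights all have proportional rows. A network is* regular *if it is irreducible and has no concentric hidden neuron.*

(Remark) An irreducible network is regular if $L=1$, or if its hidden thresholds beyond the first layer are non-zero. The regular networks form an open set of full measure in every architecture.

**Proposition 2** *For Hirose's function there are two irreducible 1-3-2-1 networks, with all thresholds zero, which compute the same function and are not equivalent.*

*Proof.* See the appendix. □

## 3. The Uniqueness Theorem for Networks of Arbitrary Depth

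Up to and including Theorem 4, $\sigma$ is admissible.

Given finitely many networks and a non-empty open subset of $\mathbb C^m$, we can choose a ball $U$ in it on which every hidden net input is real-analytic and is either nowhere zero or identically zero. It suffices to shrink the ball layer by layer. All the amplitudes $|\varphi_v|$ are then analytic on $U$.

We work in the field of fractions of the complex-valued real-analytic functions on $U$. It contains $K_0=\mathbb C(\boldsymbol z,\bar{\boldsymbol z})$, a field of rational functions in $2m$ independent variables. Valuations are written additively and are trivial on $\mathbb C$.

We use the following theorem of Ax (ref. 14, Theorem 3). *If analytic functions $y_1,\dots,y_n$ on $U$ are linearly independent over $\mathbb Q$ modulo constants, then the transcendence degree of $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ over $\mathbb C$ is at least $n$ plus the generic rank of their Jacobian matrix.*

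**Lemma 1** *Let $y_1,\dots,y_n$ be as in Ax's theorem, and suppose that they are algebraic over $K_0(e^{y_1},\dots,e^{y_n})$. Then $e^{y_1},\dots,e^{y_n}$ are algebraically independent over $K_0$.*

*Proof.* Add to the list non-zero multiples of the $2m$ real coordinates. By avoiding countably many multipliers we keep the list independent over $\mathbb Q$ modulo constants. Ax's theorem gives transcendence degree at least $n+4m$. Removing the $2m$ new exponentials leaves at least $n+2m$. Hence $K_0(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n$ over $K_0$, and the claim follows. □

Call the hidden part of a network a *stack* if it satisfies conditions 2 and 3 of Definition 3 and has no concentric neuron. Condition 1 is not required.

Fix a stack. Divide each layer into classes of neurons with proportional rows, and choose a representative of each class. Every net input has the form $a\psi$, where $\psi$ is the net input of its representative and $a\ne0$. By condition 2, the numbers $|a|$ within a class are distinct.

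Let $A$ be the finite set of all these numbers $|a|$, and let $\alpha_1,\dots,\alpha_p$ be a basis of the additive group that $A$ generates. For $\alpha\in A$, the functions $g(\alpha t)$ and $g'(\alpha t)$ are rational functions of $Y=(e^{\alpha_1t},\dots,e^{\alpha_pt})$. Moreover,
$$1,\quad g(\alpha t),\quad g'(\alpha t)\qquad(\alpha\in A)\quad\text{are linearly independent over }\mathbb C. \tag{3}$$
Indeed, let $t_0\neq 0$ be a complex pole of $g$ of least modulus, and let $\alpha$ be the largest element of $A$ that occurs in a relation. Only the terms $g(\alpha t)$ and $g'(\alpha t)$ have a pole at $t_0/\alpha$, and their orders differ.

Let $\mathcal P$ be the complex span of the functions $g(\alpha t)$, $\alpha\in A$. It is closed under conjugation, and by eqn (3) its non-zero elements are non-constant.

For $l\ge1$, let $\psi_1,\dots,\psi_J$ be the net inputs of the representatives in layer $l$. Put
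$$r_j=|\psi_j|,\qquad d_j=\psi_jr_j^{\kappa-1},\qquad Y^{(j)}=(e^{\alpha_1r_j},\dots,e^{\alpha_pr_j}),$$
$$k_l=K_{l-1}(r_1,\dots,r_J),\qquad K_l=k_l(Y^{(1)},\dots,Y^{(J)}).$$
The induction below shows that $\psi_j\neq0$. All these fields are closed under conjugation.

Let $W_0$ be the space of complex affine functions of $\boldsymbol z$. For $l\ge1$, let $W_l\subset K_l$ be the space of functions
$$c+\sum_{j=1}^J d_jP_j(r_j),\qquad c\in\mathbb C,\quad P_j\in\mathcal P. \tag{4}$$
Since $\sigma(a\psi_j)=a|a|^{\kappa-1}d_j\,g(|a|r_j)$, every net input of layer $l+1$ lies in $W_l$.

An element of $W_0$ is called *eccentric* if it is non-constant. For $l\ge1$, the function (4) is called *eccentric* if at least two of $c,P_1,\dots,P_J$ are non-zero.

**Lemma 2** *For each layer $l\ge1$ of a stack, the following statements hold.*

(a) *$1,r_1,\dots,r_J$ are linearly independent over $K_{l-1}$.*

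(b) *The $pJ$ entries of $Y^{(1)},\dots,Y^{(J)}$ are algebraically independent over $k_l$.*

(c) *The functions $1$, $g(|\varphi_v|)$ and $g'(|\varphi_v|)$, for $v$ in layer $l$, are linearly independent over $k_l$. In particular, so are $1$ and the outputs $a_v$ of layer $l$.*

(d) *For every eccentric $\varphi\in W_l$ there is an integer-valued valuation $\nu$ of $K_l$, trivial on $k_l$, such that*
$$\nu(\varphi)=1,\qquad \nu(\chi)=0\ \ (\chi\in W_l\setminus\mathbb C\varphi),\qquad \nu(\bar\chi)=0\ \ (\chi\in W_l\setminus\{0\}). \tag{5}$$

*Proof.* For $l=0$, the order of vanishing along the prime $\varphi$ of $\mathbb C[\boldsymbol z,\bar{\boldsymbol z}]$ satisfies eqn (5). Let $l\ge1$, and assume the lemma for the earlier layers.

*Step 1: statements (a), (b) and (c).* The constant $1$ and the outputs of layer $l-1$ are linearly independent. Hence $\psi_1,\dots,\psi_J$ are pairwise non-proportional. They are eccentric, by condition 3 and the absence of concentric neurons.

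Let $\nu_j$ be the valuation of $K_{l-1}$ that eqn (5) provides for $\psi_j$. Then
$$\nu_j(r_i^2)=\nu_j(\psi_i)+\nu_j(\bar\psi_i)$$
is $1$ for $i=j$ and $0$ otherwise. So no non-empty product of distinct $r_j^2$ is a square in $K_{l-1}$. It follows that $[k_l:K_{l-1}]=2^J$, and the products of distinct $r_j$ form a basis. This gives (a).

Consider the functions $\alpha_qr_j$ of all the layers up to $l$. They are independent over $\mathbb Q$ modulo constants, as we see by applying (a) to the highest layer that occurs in a relation. By construction, $K_l$ is algebraic over the field generated by $K_0$ and their exponentials. By Lemma 1 these exponentials are algebraically independent over $K_0$. Since $k_l$ is algebraic over the field generated by $K_0$ and the exponentials of the earlier layers, (b) follows.

By eqn (3), the functions listed in (c), regarded as rational functions of $Y^{(1)},\dots,Y^{(J)}$, are linearly independent over $\mathbb C$. By (b) they remain so over $k_l$. Each $a_v$ is $g(|\varphi_v|)$ times a non-zero element of $k_l$. This gives (c).

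*Step 2: an auxiliary valuation.* Let $\varphi$ be an eccentric function (4). Number the classes so that $P_1\ne0$, and write $\psi,d,P,Y$ for $\psi_1,d_1,P_1,Y^{(1)}$. Put
$$F=k_l(Y^{(2)},\dots,Y^{(J)}).$$
By (b), $K_l=F(Y)$ is a field of rational functions in $p$ variables over $F$. We regard the elements of $\mathcal P$, evaluated at $r_1$, as elements of $\mathbb C(Y)$.

Let $B\subset F$ be the space of functions (4) that have no term with $j=1$. Then
$$\varphi=b+dP,\qquad 0\ne b\in B.$$

Extend $\nu_1$ to $k_l$, with rational values, and let $\mathfrak k$ be the residue field. Extend it further to a valuation $\mu$ of $F$ by giving a polynomial in $Y^{(2)},\dots,Y^{(J)}$ the least value of its coefficients. The residue field of $\mu$ is $\mathfrak k(Y^{(2)},\dots,Y^{(J)})$. By eqn (5) for $\nu_1$,
$$\mu(d)=\frac{\kappa+1}{2}>0,\qquad \mu(\bar\psi)=0,\qquad \mu(d_j)=\mu(\bar d_j)=0\quad(j\ge2).$$

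The residue of an element of $B$ is thus $c+\sum_{j\ge2}\varepsilon_jP_j(Y^{(j)})$, where $\varepsilon_j\in\mathfrak k\setminus\{0\}$ is the residue of $d_j$. The residue of its conjugate has the same form. The non-zero $P_j$ are non-constant and depend on separate variables. Hence:

(∗) *If $0\ne b'\in B$, then $\mu(b')=\mu(\bar b')=0$. If the residue of $b'$ or of $\bar b'$ lies in $\mathfrak k$, then $b'$ is constant.*

*Step 3: construction of $\nu$.* Put $x=-b/d\in F$, so that $\varphi=d(P-x)$. Since $\mu(x)<0$, the element $x$ is transcendental over $\mathbb C$.

Write $P=M_1/M_2$ with coprime $M_1,M_2\in\mathbb C[Y]$, and let $H=M_1-xM_2$. It has degree one in $x$ with coprime coefficients, and it involves $Y$. So it is irreducible in $\mathbb C(x)[Y]$ and divides no non-zero element of $\mathbb C[Y]$. In characteristic zero, square-freeness and coprimality survive an extension of the coefficient field. Therefore, in $F[Y]$, the polynomial $H$ is square-free and is coprime to every non-zero element of $\mathbb C[Y]$.

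Let $\nu$ be the order of vanishing along a prime factor of $H$ in $F[Y]$. Then $\nu$ is trivial on $F$ and on $\mathbb C(Y)$, and $\nu(\varphi)=1$. Its residue field is generated over $F$ by the residues of $Y$, and has transcendence degree $p-1$ over $F$.

*Step 4: a common zero gives an algebraic relation.* Let $0\ne\chi=b'+dQ\in W_l$, with $b'\in B$ and $Q\in\mathcal P$. By Step 3, $\nu(\chi)\ge0$ and $\nu(\bar\chi)\ge0$. Suppose that one of these values is positive. Then $b'\ne0$ and $Q\neq0$. Put
$$y=-b'/d\quad\text{in the case }\nu(\chi)>0,\qquad y=-\bar b'/\bar d\quad\text{in the case }\nu(\bar\chi)>0.$$

In the residue field of $\nu$ we have $x=P$, and $y=Q$ or $y=\bar Q$. Thus $x$ and $y$ lie both in $F$ and in the embedded copy of $\mathbb C(Y)$. If they were algebraically independent over $\mathbb C$, the residue field would have transcendence degree at most $p-2$ over $F$.

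So $\mathbb C(x,y)\subset F$ is a function field of one variable. The valuation $\mu$ is non-trivial on it, and the restriction therefore has residue field $\mathbb C$. Hence:

(∗∗) *Every element of $\mathbb C(x,y)$ with $\mu$-value $0$ has a non-zero complex number as its $\mu$-residue.*

*Step 5: the three cases.*

1. Case $\nu(\chi)>0$.

   By (∗) and (∗∗), $y/x=b'/b$ has a residue $\lambda\in\mathbb C$. Then $\mu(b'-\lambda b)>0$, so $b'=\lambda b$ by (∗). Now $\chi-\lambda\varphi=d(Q-\lambda P)$ has positive $\nu$-value. Since $\nu$ is trivial on $F$ and on $\mathbb C(Y)$, it vanishes. Thus $\chi\in\mathbb C\varphi$.

2. Case $\nu(\bar\chi)>0$ and $\kappa=1$.

   Here $y=-\bar b'/\bar\psi$ has $\mu$-value $0$, and hence a residue $\lambda\in\mathbb C\setminus\{0\}$. So $\mu(\bar b'+\lambda\bar\psi)>0$. The residue of $\bar b'$ then lies in $\mathfrak k$, and $b'$ is constant by (∗). Thus $b'+\bar\lambda\psi$ is a non-zero element of $W_{l-1}$ whose conjugate has positive $\nu_1$-value. This contradicts eqn (5) for $\nu_1$.

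3. Case $\nu(\bar\chi)>0$ and $\kappa=0$.

   Here $d\bar d=1$, so $xy=b\bar b'$ has a residue $\lambda\in\mathbb C\setminus\{0\}$. Write the residues of $b$ and $\bar b'$ as $c+S$ and $c'+S'$, where $c,c'\in\mathbb C$ and $S,S'$ are the sums over $j\ge2$ described in Step 2. Since $g$ is odd, inverting all the variables $Y^{(2)},\dots,Y^{(J)}$ changes the signs of $S$ and $S'$. Therefore
   $$(c+S)(c'+S')=\lambda=(c-S)(c'-S'), \tag{6}$$
   and $SS'=\lambda-cc'$ is constant.

   At the point where all these variables equal $1$, both $S$ and $S'$ are defined and vanish, because $g(0)=0$. Hence $SS'=0$. One factor on the left of eqn (6) is then constant, and so is the other, because $\lambda\ne0$. By (∗), $b$ and $b'$ are constant, and $xy=\lambda$.

   It follows that $P\bar Q-\lambda\in\mathbb C(Y)$ has positive $\nu$-value, so it is zero. Evaluation at $t=0$ gives $\lambda=0$, a contradiction.

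Thus $\nu$ satisfies eqn (5), and the induction is complete. □

We can now prove the main result.

**Theorem 1 (Uniqueness Theorem)** *Let $\sigma$ be admissible, and let $N$ and $N'$ be regular networks of any depths and widths. If their functions agree on a non-empty open subset of $\mathbb C^m$, then $N$ and $N'$ are equivalent.*

*Proof.* We first merge the two hidden parts, as in the amalgam construction of refs. 5 and 6. The input layers are common. Suppose that the layers below $l$ have been merged. By padding with zeros, regard the rows of layer $l$ of both networks as rows over the merged layer $l-1$.

If a row of $N'$ differs from a row of $N$ by a factor of modulus one, rotate that neuron of $N'$ to make the rows equal, and identify the two neurons. By condition 2, each neuron has at most one such partner. Keep all the other neurons.

Padding and rotation preserve the non-vanishing of parameters and the non-proportionality of rows. The result is therefore a stack, and Lemma 2 applies to it.

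Let the depths be $L\ge L'$. If $L>L'$, the outputs of $N'$ lie in $k_L$. Lemma 2(c) then forces all the output weights of $N$ to vanish, against condition 1. Hence $L=L'$. By Lemma 2(c) again, each output neuron has the same row in both networks over the merged layer $L$.

By condition 1, a neuron of the merged layer $l$ belongs to $N$ exactly when it sends a non-zero weight to a neuron of $N$ in layer $l+1$. The same holds for $N'$. Downward induction from the output layer shows that $N$ and the rotated $N'$ have the same neurons with the same rows. □

The valuations of Lemma 2(d) also recover the phase of the output from its amplitude, and conversely.

**Theorem 2** *Let $N$ and $N'$ be regular networks with the same inputs and outputs, and with functions $f$ and $f'$. Suppose that every output neuron of each network has a non-zero incoming weight and is not concentric. Consider the following conditions on a non-empty open set.*

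(i) *$|f_s|=|f'_s|$ for every $s$.*

(ii) *$f_s/|f_s|=f'_s/|f'_s|$ for every $s$.*

*If either holds, then $N'$ is equivalent to $N$ after the row of each output neuron is multiplied by a constant. These constants have modulus one in case (i) and are positive in case (ii).*

*Proof.* By symmetry assume $L\ge L'$, and merge the hidden parts as above. The function $f_s\in W_L$ is eccentric. Let $\nu$ be its valuation from Lemma 2(d). The non-zero function $f'_s$ lies in $W_L$ if $L'=L$, and in $k_L$ otherwise. In both cases $\nu(\bar f'_s)=0$.

We have $f_s\bar f_s=f'_s\bar f'_s$ in case (i), and $f_s\bar f'_s=f'_s\bar f_s$ in case (ii). Either identity gives $\nu(f'_s)=1$. Hence $L'=L$, and $f'_s=\lambda_sf_s$ by eqn (5). Condition (i) gives $|\lambda_s|=1$, and condition (ii) gives $\lambda_s>0$. Divide the row of $s$ in $N'$ by $\lambda_s$, and apply Theorem 1. □

(Remark) Theorem 1 also covers rotation-equivariant networks whose signals are vectors in $\mathbb R^D$, $D\ge2$, with real weights, no thresholds, and the activation function (2) read with the Euclidean norm. Restrict all the inputs to one plane, identified with $\mathbb C$. Since the weights are real, the rotations reduce to sign changes.

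In the next theorem, the competing network need be neither regular nor irreducible.

**Theorem 3 (minimality)** *Let $N$ be a regular network with $n$ hidden neurons in which no two rows of a hidden layer are proportional. Every network with at most $n$ hidden neurons whose function agrees with that of $N$ on a non-empty open set is equivalent to $N$.*

*Proof.* See the appendix. □

**Theorem 4** *Let $N$ be regular with $n$ hidden neurons. The derivative of $f$ along a direction in the real parameter space vanishes on a non-empty open set of inputs if and only if that direction is tangent to the rotations. These directions form a space of dimension $n$.*

*Proof.* See the appendix. □

(Remark) Ref. 8 closes by proposing a study of the maximum likelihood estimator. Consider regression with Hirose's function, Gaussian noise, and bounded inputs whose density is positive on some open set. Let the true network be as in Theorem 3, with non-zero hidden thresholds, and let the model have the same architecture. Remove the rotations by requiring the hidden thresholds to be real and positive.

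Theorem 3 then gives identifiability up to permutations, and Theorem 4 shows that the Fisher information matrix is positive definite. These are the identifiability and rank hypotheses of the classical theory of consistency and asymptotic normality on compact parameter sets. [15] They hold here at every depth.

We finally leave the admissible class. Let $\mathcal H$ be the Fréchet space of smooth real functions on $[0,\infty)$, with uniform convergence of all derivatives on bounded intervals.

**Theorem 5** *For all $h$ outside a meagre subset of $\mathcal H$, the activation function $\sigma(z)=z\,h(|z|^2)$ satisfies the conclusions of Theorems 1 and 4, simultaneously for all regular networks of all depths.*

*Proof.* See the appendix. □

**Theorem 6** *Let $\sigma$ be of amplitude-phase type and of at most polynomial growth. For each $m\geq1$ the following statements are equivalent.*

(i) *Any two irreducible 3-layered networks ($L=1$) that compute the same function on $\mathbb C^m$ are equivalent.*

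(ii) *No non-trivial linear combination of the functions $\sigma(\alpha z)$, with distinct $\alpha>0$, is a polynomial in $z$ and $\bar z$, the zero polynomial included.*

*They hold for every bounded $\sigma\ne0$, and for modReLU, $\sigma(z)=\max(|z|-1,0)\,z/|z|$.*

*Proof.* See the appendix. □

(Remark) The corresponding statement for bounded continuous odd real activation functions is false. The limiter $c(t)=t/\max(1,|t|)$ satisfies $2c(t/2)=c(t+1)+c(t-1)$ on $\mathbb R$ (cf. ref. 6). By Theorem 6, the same limiter on $\mathbb C$ satisfies no relation of this kind.

## 4. Conclusions

Of the split, holomorphic and amplitude-phase extensions of tanh, only the last obeys Sussmann's theorem for all irreducible 3-layered networks. This paper has shown that it also does so at every depth once concentric neurons are excluded, and that this exclusion cannot be omitted. The parameters are even determined by the amplitude of the output. Uniqueness is not peculiar to tanh: it holds for a generic smooth amplitude function at every depth, and for every non-zero bounded one with a single hidden layer.

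Several questions are not settled here. Theorem 5 does not decide any particular non-admissible function, so deep modReLU networks remain open. We have not classified the redundancy caused by concentric neurons, nor treated connections that skip layers. Quantitative stability of the recovery in Theorem 2 also remains to be studied.

## Appendix

**Proof of Proposition 2:**

Let the first hidden layer have the net inputs $z,2z,3z$. Put $r=|z|$, $T=\tanh r$ and $X=T^2$. Then
$$\tanh 2r=\frac{2T}{1+X},\qquad \tanh3r=\frac{T(3+X)}{1+3X}.$$
The three outputs are linearly independent, so they span the space of functions
$$\varphi_q=\frac z{|z|}\cdot\frac{T\,q(X)}{(1+X)(1+3X)},\qquad q\in\mathbb C[X],\quad\deg q\le2.$$

Take $q_{1,2}=X^2-2\pm3iX$ and $q_{3,4}=X^2+2\pm iX$. For real $X$, all four have squared modulus $X^4+5X^2+4$, so the four net inputs have the same amplitude. Also $q_1-q_2=3(q_3-q_4)$. Hence
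$$\sigma(\varphi_{q_1})-\sigma(\varphi_{q_2})=3\sigma(\varphi_{q_3})-3\sigma(\varphi_{q_4}).$$

Each side is a 1-3-2-1 network. Real polynomials $q$ correspond to real weights, and
$$\varphi_X=\frac{\sigma(z)+4\sigma(2z)-3\sigma(3z)}{16}.$$
So every weight between the two hidden layers has a non-zero imaginary part. The $q_k$ are pairwise non-proportional. Both networks are therefore irreducible. They are not equivalent, because their output weights have different moduli. □

**Proof of Theorem 3:**

Let $N'$ be the competing network. In $N$ every class is a single neuron $v$. Write $r_v=|\varphi_v|$ and $d_v=\varphi_vr_v^{\kappa-1}$, so that $a_v=d_vg(r_v)$.

Let $\Lambda$ be the $\mathbb Q$-space spanned by the constant functions and the amplitudes $r_v$ of the hidden neurons of $N$. Define $\Lambda'$ in the same way for $N'$. We first show that $\Lambda\subset\Lambda'$.

Let $K''$ be the algebraic closure of $K_0(e^y:y\in\Lambda+\Lambda')$, and let $K'\subset K''$ be that of $K_0(e^y:y\in\Lambda')$. Both are taken inside one algebraic closure of our field of functions. By induction on the layers, $K'$ contains $\Lambda'$ and the outputs $f_s$, and $K''$ contains $\Lambda+\Lambda'$. By Lemma 1, the exponentials of a basis of $\Lambda+\Lambda'$ modulo constants form a transcendence basis of $K''$ over $K_0$.

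Consequently, every $\mathbb Q$-linear map $\ell:\Lambda+\Lambda'\to\mathbb Q$ that vanishes on $\Lambda'$ defines a derivation $\partial$ of $K''$ over $K_0$, with
$$\partial e^y=\ell(y)e^y\qquad(y\in\Lambda+\Lambda').$$
This derivation vanishes on $K'$. It preserves the fields $k_l$ and $K_l$ of $N$, and $\partial\big(g(r_v)\big)=\ell(r_v)g'(r_v)$.

Suppose that all these derivations annihilate the net inputs $\varphi_s$ of layer $l+1$ of $N$. This is true for the output layer. Then, summing over layer $l$,
$$0=\partial\varphi_s=\sum_v w_{sv}\big[(\partial d_v)\,g(r_v)+d_v\,\ell(r_v)\,g'(r_v)\big].$$
Lemma 2(c) and condition 1 give $\partial d_v=0$ and $\ell(r_v)=0$ for every $v$ in layer $l$. Since $\ell$ is arbitrary, $r_v\in\Lambda'\subset K'$. Hence $\partial r_v=0$, and so $\partial\varphi_v=0$. Downward induction proves $\Lambda\subset\Lambda'$.

By Lemma 2(a), the $n$ amplitudes of $N$ are linearly independent over $\mathbb C$ modulo constants. So $N'$ has exactly $n$ hidden neurons, $\Lambda'=\Lambda$, and the amplitudes of $N'$ are also independent over $\mathbb C$ modulo constants. In particular, $N'$ satisfies condition 3 and has no proportional rows in a hidden layer. It satisfies condition 1 as well, since a neuron without outgoing weights could have been left out of $\Lambda'$ in the argument above.

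Suppose that $N'$ has a concentric hidden neuron. Choose one in the lowest possible layer $l+1$. It receives a non-zero weight $w$ from exactly one neuron, whose net input has amplitude $r$, say. On $U$, its own net input has amplitude
$$y=\pm|w|\,r^\kappa g(r).$$

Merge the hidden part of $N$ with the first $l$ layers of $N'$, as in Theorem 1, and use the fields of the resulting stack. By Lemma 2(c), $y\in K_l\setminus k_l$.

On the other hand, $y\in\Lambda$, so $y$ is a constant plus a rational combination of amplitudes of $N$. Let $j$ be the highest layer that occurs in this combination. If $j\le l$, then $y\in k_l$. If $j>l$, then Lemma 2(a) gives $y\notin K_{j-1}$, whereas $K_l\subset K_{j-1}$. Both cases are contradictory.

Thus $N'$ is regular, and Theorem 1 applies. □

**Proof of Theorem 4:**

A direction is tangent to the rotations when
$$\dot w_{sv}=i(\tau_s-\tau_v)w_{sv},\qquad \dot b_s=i\tau_sb_s, \tag{7}$$
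with real numbers $\tau_v$ that vanish for input and output neurons. Such a direction preserves $f$. It gives $\dot\varphi_v=i\tau_v\varphi_v$, and the hidden net inputs are non-zero, so these directions form a space of dimension $n$.

Conversely, let a dot denote the derivative along any direction with $\dot f=0$ on $U$. For each hidden neuron put $r_v=|\varphi_v|$ and $d_v=\varphi_vr_v^{\kappa-1}$. Then
$$\dot a_v=\dot d_v\,g(r_v)+d_v\dot r_v\,g'(r_v).$$
Upward induction shows that $\dot\varphi_v\in K_{l-1}$ and $\dot d_v,\dot r_v\in k_l$ for $v$ in layer $l$.

Suppose that $\dot\varphi_s=i\tau_s\varphi_s$, with real constants $\tau_s$, for all $s$ in layer $l+1$. This holds for the output layer with $\tau_s=0$. If $l\ge1$, then
$$\dot b_s-i\tau_sb_s+\sum_v\Big\{\big[(\dot w_{sv}-i\tau_sw_{sv})d_v+w_{sv}\dot d_v\big]g(r_v)+w_{sv}d_v\dot r_v\,g'(r_v)\Big\}=0.$$
By Lemma 2(c), every coefficient vanishes.

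For each $v$, choose $s$ with $w_{sv}\ne0$. We find that $\dot r_v=0$ and that $\dot d_v/d_v$ is constant. Since $|d_v|=r_v^\kappa$, this constant is $i\tau_v$ with $\tau_v$ real. Hence $\dot\varphi_v=i\tau_v\varphi_v$, and eqn (7) holds for the rows of layer $l+1$.

The induction ends with $\dot\varphi_v=i\tau_v\varphi_v$ in the first layer, which is eqn (7) for its rows. □

**Proof of Theorem 5:**

Fix a ball $U$ and a compact set $C$ of regular networks, taken from finitely many architectures. Let $\mathcal B$ be the set of $h\in\mathcal H$ for which one of the following occurs.

1. Two inequivalent networks in $C$ have the same function on $U$.
2. At some point of $C$, the derivative of $f|_U$ vanishes along a unit vector orthogonal to the rotation directions.

We show that $\mathcal B$ is closed. Let $h_k\to h$ with $h_k\in\mathcal B$. The network functions converge locally uniformly in the parameters and inputs, together with their first derivatives. Alternative 2 passes to the limit by compactness.

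For alternative 1, take witnesses $\theta_k,\theta'_k$. Along a subsequence they converge to $\theta,\theta'\in C$, which have the same function on $U$ for $h$. If $\theta$ and $\theta'$ are inequivalent, then $h\in\mathcal B$.

Otherwise, replace $\theta'_k$ by a point of its compact equivalence class that is nearest to $\theta_k$. Then $\theta_k-\theta'_k$ is non-zero, tends to $0$, and is orthogonal to the rotation directions at $\theta'_k$. Any limit point of the normalized differences satisfies alternative 2 at $\theta$. Again $h\in\mathcal B$.

For a non-zero real polynomial $q$, the function
$$h(s)=\frac{\tanh\sqrt s}{\sqrt s}\;q(\tanh^2\sqrt s)$$
gives an admissible $\sigma$ with $\kappa=0$. By Theorems 1 and 4 it is not in $\mathcal B$.

These functions are dense in $\mathcal H$. Indeed, the first factor is smooth and positive, the map $s\mapsto\tanh^2\sqrt s$ is a diffeomorphism of $[0,\infty)$ onto $[0,1)$, and polynomials are dense in the smooth functions on a compact interval. So $\mathcal B$ is nowhere dense.

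The regular networks of an architecture form an open set, which has a countable exhaustion by compact sets. Countably many pairs $(U,C)$ therefore suffice, and the union of their sets $\mathcal B$ is meagre. □

**Proof of Theorem 6:**

*(ii) implies (i).* We use the Fourier transform, as is customary for the identifiability of mixtures. [16] As in Theorem 1, it suffices to prove that $1$ and the functions $\sigma(\varphi_v)$ are linearly independent when the $\varphi_v$ are non-constant affine functions, no two of which differ by a factor of modulus one.

Restrict a linear relation to a generic complex line, with coordinate $z$. On this line the $\varphi_v$ are non-constant, and non-proportional ones have different zeros. The relation becomes
$$c+\sum_jG_j(z-z_j)=0,$$
where the $z_j$ are distinct and each $G_j$ is a combination of functions $\sigma(\alpha z)$ with distinct $\alpha>0$. Its coefficients are those of the original relation, up to factors of modulus one.

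Each $G_j$ is a tempered distribution on the plane and commutes with rotations. Away from the origin, its Fourier transform therefore has the form $e^{i\vartheta}u_j(\varrho)$ in polar coordinates, with a distribution $u_j$ on $(0,\infty)$. Hence
$$\sum_ju_j(\varrho)\,e_j(\varrho,\vartheta)=0,\qquad e_j=\exp\!\Big(-\frac{i\varrho}2\big(\bar z_j\omega+z_j/\omega\big)\Big),\quad\omega=e^{i\vartheta}. \tag{8}$$

For fixed $\varrho>0$, the $e_j$ are linearly independent functions of $\vartheta$. A relation among them would extend to all $\omega\ne0$, and along a generic ray to infinity one term would dominate. Their Gram matrix on the circle is thus invertible, and it is smooth in $\varrho$.

Multiplying eqn (8) by each $\bar e_k$ and integrating over $\vartheta$ gives $u_j=0$. So the Fourier transform of $G_j$ is supported at the origin, and $G_j$ is a polynomial. By (ii) all its coefficients vanish, and then $c=0$.

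*(i) implies (ii).* Let a non-trivial combination $G$ be a polynomial of degree less than $k$, where $k\ge1$. Then
$$\sum_{j=0}^k(-1)^j\binom kjG(z_1+j)=0.$$
The left side is an irreducible 3-layered network. Doubling its output weights gives an inequivalent irreducible network with the same function, so (i) fails.

*modReLU.* The functions $\sigma(\alpha z)$ fail to be smooth exactly on the distinct circles $|z|=1/\alpha$. So (ii) holds.

*Bounded $\sigma$.* Suppose that a non-trivial combination $\sum_jc_j\sigma(\alpha_jz)$ is a polynomial. It is bounded and vanishes at $0$, so it is zero. The function $u(t)=\sigma(e^t)$ is bounded and continuous, tends to $0$ as $t\to-\infty$, and satisfies
$$\sum_jc_j\,u(t+\log\alpha_j)=0.$$
Its Fourier transform is therefore supported in the discrete set $Z$ of real zeros $\xi$ of $\sum_jc_j\alpha_j^{i\xi}$.

Let $\xi\in Z$. Choose a Schwartz function $\phi$ whose Fourier transform equals $1$ near $\xi$ and has compact support meeting $Z$ only at $\xi$. Then $u*\phi$ is bounded and has its spectrum in $\{\xi\}$, so it is a constant multiple of $e^{i\xi t}$. It also tends to $0$ as $t\to-\infty$, so it vanishes.

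Thus the Fourier transform of $u$ vanishes near every point of $Z$. Hence $u=0$, and so $\sigma=0$. □
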